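# Can Approximation Resistance Over Three Variables Be Decided?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engebretsen and Guruswami set out to determine which constraints on two and three variables are approximation resistant when the domain is not Boolean. Håstad settled the first case: on two variables, a random assignment can always be beaten. We show that the second case has no algorithmic answer. Unless **P** = **NP**, it is undecidable whether a given predicate on three variables over $\mathbf Z_d$ is approximation resistant. Here $d$ is part of the input, and constraints may be applied to translates of variables.

From any two-counter machine we compute such a predicate that accepts exactly half of its inputs. If the machine halts, a polynomial time algorithm beats $1/2$ on all nearly satisfiable instances. If it does not, beating $1/2$ is **NP**-hard even on satisfiable instances. The proof does not use Unique Games. If perfect completeness is not required, one of the three variables can be taken to be a single bit.

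## 1 Introduction

A predicate is called approximation resistant when no efficient algorithm approximates its constraint satisfaction problem (CSP) better than a random assignment does. For few Boolean variables, the resistant predicates are well understood. There are none on two variables, by the work of Goemans and Williamson [8]. On three variables they are the predicates implied by a parity, by the work of Håstad [10] and Zwick [19].

Engebretsen and Guruswami [7] proposed to extend these two classifications to larger domains. They conjectured that constraints on two variables are always easy, and proved it for regular constraints. For three variables they showed that the domain matters: Not-All-Equal is approximable over $\mathbf Z_2$, but resistant over $\mathbf Z_d$ for every $d\ge3$. Håstad [11] later proved their conjecture, with an advantage of $\Omega(1/(d^4\log d))$ over the random assignment.

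For three variables, broad sufficient conditions for resistance are known [4, 6], and there is a growing theory of satisfiable instances [5]. Under the Unique Games Conjecture, Raghavendra [16] showed that the best ratio for any CSP is that of a semidefinite program, and Raghavendra and Steurer [17] showed how to compute it to any prescribed precision. A proof of the conjecture appears in a recent preprint [15]. These results do not tell us whether a given predicate is resistant, since that is a question of exact equality.

The closest earlier work is that of Austrin and Khot [3] and of Khot, Tulsiani and Worah [13]. They characterize versions of resistance by the existence of certain measures on moment polytopes, and the latter authors ask whether their criterion is decidable. Those papers fix the Boolean domain and let the arity grow. We fix the arity at three and let the domain grow, as in [7], and we prove that the classification problem is then undecidable.

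### 1.1 Formal definitions

Let $P\colon\mathbf Z_d^3\to\{0,1\}$. An instance of Max $P$ is a list of constraints $P(x_u+s_1,\,x_v+s_2,\,x_w+s_3)$, with repetitions allowed. The constants $s_i\in\mathbf Z_d$ are called *shifts*. As in [7], they take the place of negations. The *value* of an assignment is the fraction of constraints it satisfies. The *density* $\rho$ of $P$ is the fraction of inputs it accepts.

**Definition 1.** $P$ is *approximable* if Max $P$ has a deterministic polynomial time approximation algorithm with a constant ratio larger than $\rho$. It is *approximation resistant* if every ratio $\rho+\varepsilon$, $\varepsilon>0$, is **NP**-hard to achieve. It is *resistant on satisfiable instances* if, for every $\varepsilon>0$, it is **NP**-hard to distinguish optimum $1$ from optimum at most $\rho+\varepsilon$.

**Definition 2.** A *two-counter machine* has finitely many states and transitions. A *configuration* $(q,n_1,n_2)$ consists of a state and two non-negative integers. A transition has a source state and a target state, and it increments, decrements or zero-tests one counter. It is *enabled* in its source state, except that a decrement needs a positive counter and a zero test needs a zero counter. At most one transition is enabled in any configuration. The machine starts in $(q_0,0,0)$ and *halts* when no transition is enabled.

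It is undecidable whether a given two-counter machine halts [14].

### 1.2 Our results

**Theorem 1 (Main result).** *From a two-counter machine $M$ one can compute an integer $d$ and a predicate $P_M\colon\mathbf Z_d^3\to\{0,1\}$ of density $1/2$ with the following properties.*

1. *If $M$ halts, there are a constant $\delta>0$ and a deterministic polynomial time algorithm that finds an assignment of value at least $1/2+\delta$ whenever the optimum is at least $1-\delta$.*
2. *If $M$ makes at least $T\ge1$ steps, it is **NP**-hard to distinguish satisfiable instances of Max $P_M$ from instances with optimum at most $1/2+2^{-T}$.*

In the first case $P_M$ is approximable. Indeed, when the optimum is below $1-\delta$, a derandomized random assignment already has ratio $1/(2-2\delta)$. If $M$ never halts, then $P_M$ is resistant on satisfiable instances. This gives our answer to the question in the title.

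**Corollary 1.** *Unless **P** = **NP**, each of the three properties in Definition 1 is undecidable, given $d$ and the truth table of $P$.*

The quantitative form of Håstad's theorem has no counterpart for three variables either.

**Corollary 2.** *For every computable function $\lambda$ with positive rational values, there is an approximable predicate of density $1/2$ on some $\mathbf Z_d^3$ for which it is **NP**-hard to distinguish optimum $1$ from optimum at most $1/2+\lambda(d)$.*

*Proof.* Given $M$, compute $d$ and some $T\geq1$ with $2^{-T}\le\lambda(d)$. If the claim were false, a halting $M$ would make fewer than $T$ steps, and halting would be decidable. ∎

**Algorithms:** We show that semidefinite programming beats the random assignment unless a *vanishing measure* exists. This step adapts the method of [3, 13] to larger domains. The new step is to design $P_M$ so that a vanishing measure must contain an infinite run of $M$.

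A counter with value $n$ is stored as a bit that equals $1$ with probability $2^{-n}$. Exponential encodings of this kind are familiar from hybrid automata [12]. To copy such bits between variables we exploit the easiness of two-variable constraints: an incorrect copy creates a quadratic bias, which an algorithm can use (compare [2, 11]). The remaining variable forces a coin to be fair, and this lets us halve a probability.

**Inapproximability results:** We start from Håstad's three-query test [10], using the idea from [7] of choosing noise that the predicate tolerates. The test supplies bits whose values are computationally hidden. Our reduction represents a counter by a stack of such bits.

**Conclusions:** The predicate $P_M$ reads its middle variable only modulo $4$. With imperfect completeness, one bit suffices (Theorem 2). Thus a single Boolean variable separates the CSPs that are always easy from a family in which easiness is undecidable, unless **P** = **NP**. Our proofs use shifts, and we make no claim about the variants with no shifts or with arbitrary permutations of the domain.

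**Organization:** Section 2 passes to instances with three sorts of variables, and Section 3 defines $P_M$. Sections 4 and 5 prove the two parts of Theorem 1. Section 6 treats the case of one bit.

## 2 The "Universality" of three-sorted instances

Let $G=G_1\times G_2\times G_3$ be a product of finite Abelian groups, and let $P\colon G\to\{0,1\}$. In the *three-sorted* problem, a variable of sort $i$ takes values in $G_i$, and we call these values *labels*. A constraint applies $P$ to one variable of each sort, after adding a shift $s=(s_1,s_2,s_3)\in G$.

Suppose that the $G_i$ are cyclic and have pairwise coprime orders. Then $G\cong\mathbf Z_d$. Define a predicate on $\mathbf Z_d^3$ by applying $P$ to the $G_1$-component of the first argument, the $G_2$-component of the second and the $G_3$-component of the third. A variable over $\mathbf Z_d$ now acts as three unrelated variables, one of each sort. So the two problems have the same density, and each reduces to the other with values preserved. It therefore suffices to prove Theorem 1 in the three-sorted setting.

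## 3 The predicate

Fix $M$, and let $G_2=\mathbf Z_4$. The groups $G_1$ and $G_3$ are products of cyclic groups, whose coordinates we call *fields*.

| | pad | mode | port | tag | data |
|---|---|---|---|---|---|
| $x\in G_1$ | $\mathbf Z_7$ | $\mathbf Z_3$ | $\mathbf Z_{11}$ | $\mathbf Z_{p_1}$ | $\mathbf Z_{p_2}$ |
| $z\in G_3$ | none | $\mathbf Z_5$ | $\mathbf Z_{13}$ | $\mathbf Z_{p_3}$ | $\mathbf Z_{p_4}$ |

Here $p_1,\dots,p_4>13$ are distinct primes, large enough for the encodings below. All the orders are pairwise coprime, so Section 2 applies.

### 3.1 Legal pairs

We identify some of the *non-zero* data values with *records*.

- A record for $x$ is a tuple $(q,f_1,f_2,a)$. It consists of a state $q$, two *flags* $f_1,f_2\in\{0,1\}$ and a *share* $a\in\mathbf Z_4$.
- A record for $z$ is a tuple $(\theta,f_1,f_2,c,c')$. It consists of a transition $\theta$, two flags and two *coins* $c,c'\in\{0,1\}$. If $\theta$ is a zero test of counter $\ell$, we require $f_\ell=1$.

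The first entry of a record is its *kind*. For each of the two sorts, number the pairs $(j,\kappa)$ of a port and a kind from $1$ to $N$. Put $\operatorname{tag}(j,\kappa)=2^n$ for the $n$th pair, and take the order of the tag field larger than $2^{N+1}$. A non-zero difference of two such tags then determines both of them.

A label is *well-formed* if its mode is $0$, its data is a record, and its tag is $\operatorname{tag}(j,\kappa)$ for its own port $j$ and kind $\kappa$.

Let $z$ be well-formed, and let its transition act on counter $\ell$. Its *low* flags are $(f_1,f_2)$. Its *high* flags are obtained from these by replacing $f_\ell$ with $f_\ell c$. Define

$$
(\operatorname{before}(z),\operatorname{after}(z))=
\begin{cases}
(\text{low},\text{high})&\text{for an increment},\\
(\text{high},\text{low})&\text{for a decrement},\\
(\text{low},\text{low})&\text{for a zero test}.
\end{cases}
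$$

Call a port of $x$ *idle* if it is not $0$, and a port of $z$ *idle* if it is neither $0$ nor $1$. A pair $(x,z)$ is *legal* if both labels are well-formed and one row of the following table applies.

| Type | Port of $x$ | Port of $z$ | State of $x$ | Flags of $x$ |
|---|---|---|---|---|
| A | $0$ | idle | source of $\theta$ | $\operatorname{before}(z)$ |
| B | idle | $0$ | target of $\theta$ | $\operatorname{after}(z)$ |
| C | idle | $1$ | $q_0$ | $(1,1)$ |
| D | idle | idle | any | any |

The *active coin* $c^*$ of a legal pair is $c$ in two cases: type A with an increment, and type B with a decrement. In both cases the flags of $x$ equal the low flags of $z$. In all other cases the active coin is $c'$.

### 3.2 The accepted triples

Write $[\cdot]$ for an indicator. On labels of either sort, define

$$
\tau=[\text{data}=0]\big([\text{port}=0]-[\text{port}=1]\big),\qquad
\sigma=[\text{data}=0,\ \text{port}=2,\ \text{mode}=1].
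$$

Both functions vanish on well-formed labels, and $\tau$ has mean zero.

The predicate $P=P_M$ accepts $(x,y,z)$ if $y\in S(x,z)$, where the set $S(x,z)$ is defined as follows. For a legal pair,

$$S(x,z)=\{y: a+y\in\{2c^*,\,2c^*+1\}\}.$$

For an illegal pair in which $x$ has pad $k\in\{0,\dots,6\}$,

$$
S(x,z)=\begin{cases}
\mathbf Z_4&\text{if } k<2+\tau(x)+\tau(z),\\
\mathbf Z_4\setminus\{k-4+2\sigma(x)\sigma(z)\}&\text{if } k\in\{4,5\},\\
\emptyset&\text{otherwise.}
\end{cases}
$$

Thus $|S|=2$ for legal pairs and $|S|\in\{0,3,4\}$ for illegal pairs.

Let $\bar P$ be the average of $P$ over the pad. Put $\omega(y)=\operatorname{Re}((1-\mathrm i)\,\mathrm i^y)$, which is $1$ on $\{0,1\}$ and $-1$ on $\{2,3\}$. On legal pairs, $\bar P=\frac12+\frac12(-1)^{c^*}\omega(a+y)$. On illegal pairs, counting the accepting pads gives

$$
\bar P(x,y,z)=\frac12+\frac{\tau(x)+\tau(z)}7+\frac{2\sigma(x)\sigma(z)-1}{14}\,\omega(y).\tag{1}
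$$

Hence there is a complex function $R$ with $|R|\le1$ such that, for all triples,

$$
\bar P(x,y,z)=\frac12+\frac{\tau(x)+\tau(z)}7+\operatorname{Re}\big(R(x,z)\,\mathrm i^y\big).\tag{2}
$$

In particular, $P$ has density $1/2$.

## 4 Approximation algorithm when the machine halts

### 4.1 Rounding the semidefinite relaxation

In this subsection, $P$ is any three-sorted predicate and $\rho$ is its density. Write $\mathsf U$ for a uniform distribution and $\mathbf 1_x$ for the point mass at $x$. For signed measures $\alpha_i$ on $G_i$, put

$$P_s(\alpha_1,\alpha_2,\alpha_3)=\sum_{x,y,z}\alpha_1(x)\alpha_2(y)\alpha_3(z)\,P(x+s_1,y+s_2,z+s_3).$$

For a distribution $\mu$ on $G$, let $\mu+s$ be its translate by $s$. Let $\mu_i$ and $\mu_{ii'}$ be its marginals on one and two coordinates. For $J\subseteq\{1,2,3\}$, let $\mu[J]$ be the list of all $\mu_i$ and $\mu_{ii'}$ with $i,i'\in J$.

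**Definition 3.** A Borel probability measure on pairs $(s,\mu)$ is *vanishing* if it has two properties.

- **(V1)** Almost surely, $\mu+s$ is supported on accepted triples.
- **(V2)** Let $J\ne\emptyset$. If $\alpha_i$ has total mass zero for $i\in J$, and $\alpha_i=\mathsf U$ for $i\notin J$, then $\mathrm E\big[P_s(\alpha_1,\alpha_2,\alpha_3)\mid\mu[J]\big]=0$.

The next lemma is a large-domain form of the algorithmic half of the partite criteria in [3, 13]. Using random signs to isolate one term of the objective is also standard; see [9].

**Lemma 1.** *If $P$ has no vanishing measure, then for some $\delta>0$ a deterministic polynomial time algorithm finds value at least $\rho+\delta$ on all instances with optimum at least $1-\delta$.*

*Proof.* The measures $\mathbf 1_x-\mathsf U$ span those of mass zero, and polynomials are dense in the continuous functions of $\mu[J]$. So (V2) holds exactly when all the *statistics*

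$$\mathrm E\big[\Theta(\mu[J])\,P_s(\alpha_1,\alpha_2,\alpha_3)\big]\tag{3}$$

are zero. Here $\Theta$ ranges over monomials, $\alpha_i=\mathbf 1_{x_i}-\mathsf U$ for $i\in J$, and $\alpha_i=\mathsf U$ otherwise. Property (V1) says that the *loss* $\mathrm E\big[\Pr_{\mu+s}[P=0]\big]$ is zero.

The loss and the statistics are continuous on the weakly compact space of probability measures, and by assumption they have no common zero. Hence there are $\delta_0>0$ and a finite list of statistics with the following property. Whenever the loss is below $\delta_0$, some statistic in the list has absolute value at least $\delta_0$. This list depends only on $P$ and is built into the algorithm.

The semidefinite relaxation has a vector $\xi_{v,x}$ for each variable $v$ and label $x$, and a distribution $\mu_C$ on $G$ for each constraint $C$. For variables $v,v'$ of $C$, equal or not, it requires

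$$\langle \xi_{v,x},\xi_{v',x'}\rangle=\Pr_{\mu_C}[v=x,\ v'=x'].$$

It minimizes the loss of the distribution of $(s_C,\mu_C)$, where $C$ is a random constraint and $s_C$ is its shift. If the instance has optimum at least $1-\delta_0/2$, we can find a solution with loss below $\delta_0$. Numerical errors can be made smaller than any constant, and we ignore them. We then find a statistic (3) in the list with absolute value at least $\delta_0$.

Its monomial $\Theta$ is a product of some number $D$ of inner products. For the $l$th of them, choose an independent random sign vector $r_l$, shared by all constraints, and use $\langle\xi,\xi'\rangle=\mathrm E[\langle r_l,\xi\rangle\langle r_l,\xi'\rangle]$. Grouping the factors by sort gives random numbers $F_i(v)$ such that

$$\Theta(\mu_C[J])=\mathrm E_r\prod_{i\in J}F_i(v_i)$$

for every constraint $C$ on $(v_1,v_2,v_3)$.

All the vectors $\xi$ have norm at most $1$. By the inequalities of Khintchine and Hölder, the second moment of $F_{i'}(v_{i'})\prod_{i\in J}F_i(v_i)$ is therefore bounded in terms of $D$ alone. Replace $F_i(v)$ by $0$ whenever $|F_i(v)|>B$. This changes the expected product by $O_D(1/B)$, which is at most $\delta_0/2$ for a large constant $B\ge1$. Now round as in Fig. 1.

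> 1. Choose signs $(\epsilon_i)_{i\in J}$ uniformly, subject to their product being the sign of the statistic.
> 2. Independently, give each variable $v$ of a sort $i\in J$ a label from the distribution
> $$\mathsf U+\frac{\epsilon_iF_i(v)}{B|G_i|}\,(\mathbf 1_{x_i}-\mathsf U).$$
> 3. Give all other variables independent uniform labels.
>
> **Figure 1.** The rounding procedure.

Expand the expected value of the assignment as a multilinear polynomial in the $\epsilon_i$. The constant term is $\rho$. Terms indexed by non-empty proper subsets of $J$ have expectation zero. The term indexed by $J$ has expectation at least $\delta_0/(2B^3|G|)$.

The analysis needs only $8D$-wise independence among the entries of the $r_l$. We may therefore enumerate a sample space of polynomial size, and derandomize Steps 2 and 3 by conditional expectations. ∎

### 4.2 A vanishing measure runs the machine

We return to $P=P_M$, and let $(s,\mu)$ be drawn from a vanishing measure. There are now two levels of randomness. We write $\Pr_{\mu+s}$ for probability over labels when $(s,\mu)$ is fixed. The phrases "almost surely" and "with positive probability" refer to the choice of $(s,\mu)$.

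**Lemma 2.** *Almost surely, every pair $(x,z)$ occurring under $\mu+s$ is legal.*

*Proof.* For all $x$ and $z$, multilinearity gives

$$
\frac{|S(x+s_1,z+s_3)|}4-\frac12=P_s(\mathbf 1_x-\mathsf U,\mathsf U,\mathbf 1_z-\mathsf U)+P_s(\mathbf 1_x-\mathsf U,\mathsf U,\mathsf U)+P_s(\mathsf U,\mathsf U,\mathbf 1_z-\mathsf U).
$$

Multiply by $\mu_{13}(x,z)$ and sum over $x$ and $z$. The three terms on the right receive the coefficients $\mu_{13}(x,z)$, $\mu_1(x)$ and $\mu_3(z)$. Their expectations vanish by (V2), with $J=\{1,3\}$, $\{1\}$ and $\{3\}$ respectively.

So the mean of $|S|$ over both levels of randomness is $2$. By (V1), empty sets do not occur. A non-empty set has size $2$ if the pair is legal, and size at least $3$ otherwise. ∎

Let $D_1$ and $D_3$ be the distributions of the data fields of $x$ and $z$ under $\mu+s$. They are functions of $(s,\mu)$.

**Lemma 3.** *Let $i\in\{1,3\}$. Almost surely, all labels in the support of $\mu_i+s_i$ have the same kind and the same port $j_i$. Moreover, $j_i$ is uniformly distributed and independent of $D_i$.*

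*Proof.* Take $i=1$. The other case is the same, without the pad. Let $\bar{\mathbf 1}_x$ denote $\mathbf 1_x$ with its pad made uniform. By (2),

$$P_s(\bar{\mathbf 1}_x-\mathsf U,\mathsf U,\mathsf U)=\tau(x+s_1)/7.$$

Thus $\mathrm E[\tau(x+s_1)\mid\mu_1]=0$ for every $x$. By the definition of $\tau$, this means that

$$\text{given $\mu_1$ and the data field of $s_1$, the port field of $s_1$ is uniform.}\tag{4}$$

Given $\mu_1$, call a value of $s_1$ *possible* if its conditional probability is positive. By Lemma 2, almost surely every possible value makes the whole support of $\mu_1$ well-formed.

Suppose that this support contains two labels with different tags. Their tag difference determines both shifted tags, so all possible values of $s_1$ have the same tag field. The tag of a well-formed label determines its port, so they also have the same port field. This contradicts (4).

Hence the tag is constant on the support of $\mu_1+s_1$, and so are the port and the kind. The port $j_1$ is the port field of $s_1$ plus a function of $\mu_1$. The distribution $D_1$ is a function of $\mu_1$ and the data field of $s_1$. The last claim now follows from (4). ∎

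In particular, the type of the pair, its transition, and which coin is active are all determined by $(s,\mu)$.

**Lemma 4.** *Almost surely, if the active coin is $c$ and the transition acts on counter $\ell$, then*

$$\Pr_{D_3}[f_\ell c=1]=\tfrac12\Pr_{D_3}[f_\ell=1].\tag{5}$$

*Proof.* Let $\mathcal F$ consist of $\mu[\{1,2,3\}]$ together with the port and data fields of $s_1$ and $s_3$. It determines $D_1$, $D_3$, $j_1$ and $j_3$. We first show that, given $\mathcal F$, the shifts $s_2$ and $s_2+2$ have the same distribution.

Well-formed labels have mode $0$. So the mode fields of $s_1$ and $s_3$ are functions of $\mu_1$ and $\mu_3$. Choose labels $x',x''$ that differ only in their modes, in such a way that $x'+s_1$ has mode $1$ and $x''+s_1$ has mode $2$. Their other fields are arbitrary constants. Choose $z',z''$ likewise. These choices depend only on $\mu_1$ and $\mu_3$, so we may use them in (V2) with $J=\{1,2,3\}$.

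All four shifted pairs are illegal. For every $b\in\mathbf Z_4$, equation (1) therefore gives

$$
P_s(\bar{\mathbf 1}_{x'}-\bar{\mathbf 1}_{x''},\ \mathbf 1_b-\mathsf U,\ \mathbf 1_{z'}-\mathbf 1_{z''})=\tfrac17\,\sigma(x'+s_1)\,\sigma(z'+s_3)\,\omega(b+s_2).
$$

By choosing the ports and data of $x'$ and $z'$, we can make the product of the two $\sigma$'s the indicator of any given value of the port and data fields of $s_1$ and $s_3$. Hence $\mathrm E[\omega(b+s_2)\mid\mathcal F]=0$ for all $b$. So any two consecutive values of $s_2$ have total conditional probability $1/2$, which proves the claim.

Now suppose that $c$ is active. Then $x$ and $z$ have the same flag $f_\ell$. By (V1), $c=1$ exactly when $a+y\in\{2,3\}$. Almost surely, therefore,

$$\Pr_{D_3}[f_\ell c=1]=\Pr_{\mu+s}\big[f_\ell(x)=1,\ a+y\in\{2,3\}\big].$$

The left side is determined by $\mathcal F$. The right side involves only $x$ and $y$, so it is determined by $\mathcal F$ and $s_2$. Its values at $s_2$ and $s_2+2$ add up to $\Pr_{D_1}[f_\ell=1]=\Pr_{D_3}[f_\ell=1]$. Averaging over $s_2$ given $\mathcal F$ yields (5). ∎

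Say that $D_1$ *encodes* $(q,n_1,n_2)$ if its state is always $q$ and $\Pr_{D_1}[f_\ell=1]=2^{-n_\ell}$ for $\ell=1,2$.

**Lemma 5.** *If $P_M$ has a vanishing measure, then $M$ does not halt.*

*Proof.* We show by induction that every configuration of the run is encoded with positive probability and has a successor. With probability $1/13$ we have $j_3=1$. The type is then C, and $D_1$ encodes $(q_0,0,0)$.

Suppose that $D_1$ encodes $(q,n_1,n_2)$ with positive probability. By Lemma 3, this also happens together with $j_1=0$, and then the type is A. So there is a transition $\theta$ with source $q$ such that, with positive probability, all of the following hold:

- $D_3$ has kind $\theta$;
- under $D_3$, the two flags of $\operatorname{before}(z)$ equal $1$ with probabilities $2^{-n_1}$ and $2^{-n_2}$;
- if $\theta$ is an increment, then $D_3$ satisfies (5).

These are properties of $D_3$ alone. By Lemma 3, they hold together with $j_3=0$ with positive probability. On that event the type is B, so Lemma 4 gives (5) for a decrement as well. Let $\ell$ be the counter of $\theta$.

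- For an increment, flag $\ell$ of $\operatorname{after}(z)$ equals $1$ with probability $2^{-n_\ell-1}$.
- For a decrement, this probability is $2^{-n_\ell+1}$. It cannot exceed $1$, so $n_\ell\ge1$.
- For a zero test, $f_\ell=1$ in every record, so $n_\ell=0$.

The other flag is unchanged. In each case $\theta$ is enabled. Since the type is B, $D_1$ encodes the next configuration. ∎

Lemmas 1 and 5 prove the first part of Theorem 1.

## 5 Inapproximability results for Max $P_M$

### 5.1 The 2-prover 1-round game

A *projection game* is a list of triples $(W,V,\pi)$. Here $W$ and $V$ are questions to two provers, and $\pi\colon L\to L'$ is a map between their answer sets. The verifier picks a triple uniformly. It accepts if $\pi$ maps the answer to $W$ onto the answer to $V$.

We use the following consequence of the PCP theorem [1] and parallel repetition [18]. For every $\gamma>0$ there are finite sets $L,L'$ for which it is **NP**-hard to distinguish games that can be won with probability $1$ from games that cannot be won with probability above $\gamma$.

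### 5.2 Warm-up: Hidden coins

**Lemma 6.** *Let $\Phi$ be a list of tuples $(u,v,w,h)$, where $u,v,w$ come from three disjoint sets and $h\in\mathbf Z_4$. For every $\varepsilon>0$, it is **NP**-hard to distinguish the following cases.*

- ***Yes:*** *There are $a_u,b_v\in\mathbf Z_4$ and $c_w\in\{0,1\}$ with $a_u+b_v+h\in\{2c_w,2c_w+1\}$ for all tuples.*
- ***No:*** *All complex functions $F,F',H$ of modulus at most $1$ satisfy $\big|\mathrm E_\Phi[F(u)F'(v)H(w)\,\mathrm i^h]\big|\le\varepsilon$.*

*Proof.* Take a projection game with $\gamma=\varepsilon^2$, and let $\Phi$ list the outcomes of Fig. 2.

> 1. Pick $(W,V,\pi)$ from the game.
> 2. Pick $\varphi\in\{0,1\}^{L'}$, $g\in\mathbf Z_4^L$, $e\in\{0,1\}^L$ and $h\in\mathbf Z_4$ uniformly and independently.
> 3. Put $g'(l)=2\varphi(\pi(l))+e(l)-g(l)-h$ for all $l\in L$.
> 4. Output $u=(W,g)$, $v=(W,g')$, $w=(V,\varphi)$ and $h$.
>
> **Figure 2.** The test that produces $\Phi$. The names $u$ and $v$ belong to separate tables.

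Suppose that the provers always win, with answers $l_W$ and $l_V$. Then $a_u=g(l_W)$, $b_v=g'(l_W)$ and $c_w=\varphi(l_V)$ satisfy the Yes condition.

For soundness, fix $(W,V,\pi)$. Expand $F(W,\cdot)$ and $F'(W,\cdot)$ in the characters $g\mapsto\mathrm i^{\beta\cdot g}$, and $H(V,\cdot)$ in the characters $\varphi\mapsto(-1)^{\alpha\cdot\varphi}$. Let $|\beta|$ be the size of the support of $\beta$. Define $\pi_2(\beta)\in\mathbf Z_2^{L'}$ by summing $\beta$ modulo $2$ over each fiber of $\pi$.

Averaging over $g$ forces the characters of $F$ and $F'$ to agree. Averaging over $h$ forces $\sum_l\beta(l)=1$ in $\mathbf Z_4$. Averaging over $\varphi$ forces $\alpha=\pi_2(\beta)$. The expectation is thus

$$\sum_{\beta:\ \sum_l\beta(l)=1}\hat F_\beta\,\hat F'_\beta\,\hat H_{\pi_2(\beta)}\prod_{l\in L}\frac{1+\mathrm i^{\beta(l)}}2 .$$

The product has modulus at most $2^{-|\beta|/2}$. If the No condition fails, then Cauchy–Schwarz and $\sum_\beta|\hat F'_\beta|^2\le1$ give

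$$\varepsilon^2<\mathrm E_{W,V,\pi}\sum_{\beta:\ \sum_l\beta(l)=1}|\hat F_\beta|^2\,|\hat H_{\pi_2(\beta)}|^2\,2^{-|\beta|}.\tag{6}$$

Let the first prover choose $\beta$ with probability $|\hat F_\beta|^2$, and the second choose $\alpha$ with probability $|\hat H_\alpha|^2$. Each answers with a random element of the support. They answer arbitrarily with the remaining probability, or if the support is empty.

For $\beta$ as in (6), the vector $\pi_2(\beta)$ has odd weight, so it is non-zero. Every element of its support has a preimage in the support of $\beta$. When $\alpha=\pi_2(\beta)$, the provers therefore win with probability at least $1/|\beta|\ge2^{-|\beta|}$. By (6), they win with probability above $\gamma$ overall. ∎

### 5.3 Intuition behind the reduction

Call the names $w$ in $\Phi$ *handles*. A counter with value $n$ will be a stack of $n$ handles, and its flag will be the product of their coins $c_w$. An empty stack has flag $1$, so it passes the zero test.

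Each constraint uses one tuple of $\Phi$, whose handle is withheld from the variable of the first sort. In the No case this removes the last term of (2). The terms involving $\tau$ cancel when each variable uses its ports equally often. We can arrange this at all times except the last one, which gets exponentially small weight.

### 5.4 Proof of the second part of Theorem 1

Let $\theta_0,\dots,\theta_{T-1}$ be the first $T$ transitions of $M$. Let $K_0,\dots,K_T$ be the configurations visited, and let $q_t$ be the state of $K_t$. Take $\Phi$ from Lemma 6 with $\varepsilon=2^{-T-1}/d$, where $d=|G|$. Let $\nu$ be the distribution of the handle in a random tuple of $\Phi$.

**Links.** For $0\le t<T$, put $m_t=2^{-t-1}/(1-2^{-T})$. These numbers sum to $1$. Give mass $m_t/11$ to each *left slot* $(t,j)$ with $j\in\mathbf Z_{11}$. Give mass $m_t/13$ to each *right slot* $(t,j')$ with $j'\in\mathbf Z_{13}$. Then move the mass of the right slot $(T-1,0)$ to $(T-1,2)$. We couple the two distributions as follows.

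- **(A)** Match the left slot $(t,0)$ evenly to the idle right slots of time $t$.
- **(B)** For $t<T-1$, match the right slot $(t,0)$ evenly to the idle left slots of time $t+1$.
- **(C)** Match all right slots $(t,1)$ evenly to the idle left slots of time $0$.
- **(D)** Match the remaining mass by a product coupling.

There is enough room for (A), (B) and (C), because

$$\tfrac1{11}m_t\le\tfrac{11}{13}m_t,\qquad \tfrac1{13}m_t\le\tfrac{10}{11}m_{t+1},\qquad \tfrac1{13}\le\tfrac{10}{11}m_0 .$$

The remaining mass lies on idle slots and has the same total on both sides. A sample $(t,j,t',j')$ from the coupling is called a *link*. Its ports and the transition $\theta_{t'}$ determine a type and an active coin, as in Section 3.1.

**Variables.** A *stack pair* for $(q,n_1,n_2)$ is a pair of sequences of handles, of lengths $n_1$ and $n_2$. For $0\le t<T$, the instance has the following variables.

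- Sort 1: all $X=(t,\Sigma,u)$, where $\Sigma$ is a stack pair for $K_t$.
- Sort 2: all names $v$ of $\Phi$.
- Sort 3: all $Z=(t,\Sigma,w,w')$, where $w,w'$ are handles. Here $\Sigma$ is a stack pair for $K_{t+1}$ if $\theta_t$ is a decrement, and for $K_t$ otherwise.

The *low* stack pair of $Z$ is $\Sigma$. The *high* one is obtained by pushing $w$ onto the stack on which $\theta_t$ acts. Define $\operatorname{before}(Z)$ and $\operatorname{after}(Z)$ from these by the rule of Section 3.1. They are stack pairs for $K_t$ and $K_{t+1}$.

**Constraints.** Figure 3 describes a random constraint. Since $M$ and $T$ are fixed and the link probabilities are rational, this is the uniform distribution on a list computable in polynomial time.

> 1. Pick a link $(t,j,t',j')$ and, independently, a tuple $(u,v,w^*,h)$ of $\Phi$.
> 2. Form $Z=(t',\Sigma,w,w')$. Put $w=w^*$ if the active coin is $c$, and $w'=w^*$ otherwise. Draw all other handles independently from $\nu$.
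> 3. Let $\Sigma'$ be $\operatorname{before}(Z)$ for type A, and $\operatorname{after}(Z)$ for type B. For types C and D, let $\Sigma'$ be a stack pair for $K_t$ with fresh handles from $\nu$. Put $X=(t,\Sigma',u)$.
> 4. Let $s_1$ have port $j$, tag $\operatorname{tag}(j,q_t)$ and a uniform pad. Let $s_3$ have port $j'$ and tag $\operatorname{tag}(j',\theta_{t'})$. Their other fields are $0$.
> 5. Output the constraint on $(X,v,Z)$ with shift $(s_1,h,s_3)$.
>
> **Figure 3.** The reduction to Max $P_M$.

**Lemma 7.** *In the Yes case, the instance is satisfiable.*

*Proof.* For a stack pair $\Sigma$, let $f_\ell(\Sigma)$ be the product of the coins $c_w$ over its $\ell$th stack. Give $v$ the label $b_v$. Give $X=(t,\Sigma,u)$ and $Z=(t,\Sigma,w,w')$ the records

$$(q_t,f_1(\Sigma),f_2(\Sigma),a_u)\qquad\text{and}\qquad(\theta_t,f_1(\Sigma),f_2(\Sigma),c_w,c_{w'}),$$

with all other fields $0$. The second tuple is a record, because a zero test occurs only on an empty stack.

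After the shifts, both labels are well-formed. Pushing $w$ multiplies a flag by $c_w$, so the flags of $\operatorname{before}(Z)$ and $\operatorname{after}(Z)$ are those required in Section 3.1. In type C, the state is $q_0$ and both stacks of $X$ are empty. Hence the pair is always legal. Its active coin has the value $c_{w^*}$, and $a_u+b_v+h\in\{2c_{w^*},2c_{w^*}+1\}$. So the constraint is satisfied. ∎

**Lemma 8.** *In the No case, every assignment has value at most $1/2+2^{-T}$.*

*Proof.* Fix an assignment, and let $x,y,z$ be the shifted labels in a random constraint. The pad of $s_1$ is uniform and independent of all other choices. So the value is $\mathrm E[\bar P(x,y,z)]$, and we bound the terms of (2) in turn.

The key fact is that $\Sigma'$ never uses the entry $w^*$ of $Z$. Indeed, it never uses $w'$, and it is the low stack pair whenever $w$ is the active handle.

Condition on the link, the pad of $s_1$, and all handles drawn from $\nu$ in Steps 2 and 3. The tuple $(u,v,w^*,h)$ is still uniform in $\Phi$. Now $x$ is a function of $u$, and $z$ is a function of $w^*$. Also $y=Y(v)+h$, where $Y(v)$ is the label of $v$. Therefore

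$$
\big|\mathrm E[R(x,z)\,\mathrm i^y]\big|\le\sum_{x_0\in G_1}\sum_{z_0\in G_3}\Big|\mathrm E_\Phi\big[[x(u)=x_0]\;\mathrm i^{Y(v)}\,[z(w^*)=z_0]\;\mathrm i^h\big]\Big|\le d\varepsilon=2^{-T-1}.
$$

Next, condition only on the link. The handles in $X$ are independent samples from $\nu$, and they are independent of $u$. So the distribution of $X$ depends on the link only through $t$. Since $j$ is uniform given $t$, it is uniform given $X$. The data field of $s_1$ is $0$, and $\tau$ averages to zero over the port. Hence $\mathrm E[\tau(x)]=0$.

In the same way, the distribution of $Z$ depends on the link only through $t'$. The port $j'$ is uniform given $t'$, apart from the mass $m_{T-1}/13$ that we moved. As $m_{T-1}\le2^{1-T}$, we get

$$\frac{|\mathrm E[\tau(z)]|}7\le\frac{2m_{T-1}}{91}\le2^{-T-1}.$$

Adding the three bounds proves the lemma. ∎

Lemmas 6, 7 and 8 complete the proof of Theorem 1.

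## 6 The status of two variables and one bit

If $G_2$ is trivial, a three-sorted predicate is a constraint on two variables, and Håstad's theorem [11] applies. The next smallest group already suffices to encode the halting problem.

**Theorem 2.** *From a two-counter machine $M$ one can compute a three-sorted predicate of density $1/2$ on a group $\mathbf Z_{d_1}\times\mathbf Z_2\times\mathbf Z_{d_3}$ with the following properties. If $M$ halts, the conclusion of the first part of Theorem 1 holds. If $M$ does not halt, then for every $\eta\in(0,1/4)$ it is **NP**-hard to distinguish optimum at least $1-\eta$ from optimum at most $1/2+\eta$.*

*Proof.* Modify Section 3 by taking $y$ and the share in $\mathbf Z_2$, and the pad $k$ in $\mathbf Z_4$. Define

$$
S(x,z)=\begin{cases}
\{a+c^*\}&\text{if $(x,z)$ is legal},\\
\{0\}&\text{if }\sigma(x)\sigma(z)=1,\\
\mathbf Z_2&\text{if neither holds and }k<2+\tau(x)+\tau(z),\\
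\emptyset&\text{otherwise.}
\end{cases}
$$

Since $\tau=0$ wherever $\sigma=1$, equation (1) becomes

$$\bar P(x,y,z)=\tfrac12+\tfrac14\big(\tau(x)+\tau(z)\big)+\tfrac12\sigma(x)\sigma(z)(-1)^y.$$

Equation (2) holds with $4$ in place of $7$ and $(-1)^y$ in place of $\mathrm i^y$.

*The algorithm.* Consider a vanishing measure. The proof of Lemma 2 shows that every pair that occurs has $|S|=1$. So it is legal, or it has $\sigma(x)=\sigma(z)=1$. Statement (4) still holds, because its proof did not use legality.

Suppose that a label with $\sigma(x)=1$ occurred with positive probability. By (4), so would a label with data $0$ and a port other than $2$. No pair containing such a label has $|S|=1$. Thus Lemma 2 holds, and with it Lemma 3.

The computation in Lemma 4 now shows that $s_2$ is uniform given $\mathcal F$. We have $c=1$ exactly when $a+y=1$, and averaging over $s_2$ gives (5). Lemmas 1 and 5 apply unchanged.

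*The hardness.* In Fig. 2, work over $\mathbf Z_2$ and put $g'=\varphi\circ\pi+e+g+h$, where each $e(l)$ is $1$ with probability $\eta$. This is Håstad's test [10]. In the Yes case, $a_u+b_v+h=c_w$ holds for a fraction $1-\eta$ of the tuples.

In the soundness proof, replace $\mathrm i$ by $-1$. The factor $2^{-|\beta|}$ in (6) becomes $(1-2\eta)^{2|\beta|}\le1/(4\eta|\beta|)$. So the choice $\gamma=4\eta\varepsilon^2$ gives the No condition.

Apply Fig. 3 with $2^{-T}\le\eta$. The assignment of Lemma 7 satisfies a constraint whenever its tuple of $\Phi$ is satisfied, so it has value at least $1-\eta$. In Lemma 8, the last estimate becomes $2m_{T-1}/52\le2^{-T-1}$, and the other two are unchanged. ∎

**Conjecture.** Theorem 2 also holds with perfect completeness.
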